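# Differentially Private $k$-Means with Constant Multiplicative Error: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaplan and Stemmer showed that Euclidean $k$-means has an efficient differentially private algorithm with constant multiplicative error and additive error $\tilde O(k^{1.01}d^{0.51}+k^{1.5})$. We give a short proof, with additive error $\tilde O(k^{1.01}\sqrt d)$. The algorithm accesses the data through a single application of the Gaussian mechanism, and its analysis rests on the volume of the $\ell_1$ ball and an exchange argument. Apart from standard tail bounds, we quote only the privacy of the Gaussian mechanism and the existence of a non-private constant-factor approximation. Changing the source of the noise also proves their theorem for the local model, with one round of communication.

## 1 Introduction

In the Euclidean $k$-means problem we are given a database $S=(x_1,\dots,x_n)$ of points in $\mathbb R^d$, and we look for a set $C$ of $k$ centers with small

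$$\operatorname{cost}_S(C)=\sum_{i=1}^n\min_{u\in C}\|x_i-u\|^2 .$$

Write $\operatorname{OPT}_S$ for the minimum cost. When each point describes a person, the centers should depend only weakly on any one point.

**Definition 1.1** ([10]). *A randomized algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal A(S)\in T]\le e^\varepsilon\Pr[\mathcal A(S')\in T]+\delta$ whenever $T$ is a set of outputs and $S'$ arises from $S$ by replacing one point.*

Privacy forces an additive error that scales with the squared diameter of the domain. We therefore take the points from the unit ball $\mathcal B$. For a ball of radius $\Lambda$, rescale, and multiply every additive error by $\Lambda^2$. We call $C$ a *$(\gamma,\eta)$-approximation* if $\operatorname{cost}_S(C)\le\gamma\operatorname{OPT}_S+\eta$.

The main theorem of Kaplan and Stemmer [20, Theorem 3.10] gives an efficient private algorithm that achieves, with probability $1-\beta$,

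$$\gamma=O(1),\qquad \eta=\operatorname{poly}\left(k,d,\tfrac1\varepsilon,\log n,\log\tfrac1\beta,\log\tfrac1\delta\right).$$

Their Table 1 gives the quantitative form $\eta=\tilde O(k^{1.01}d^{0.51}+k^{1.5})$. We reprove the theorem, including this quantitative form, as Theorem 3.5.

| Reference | Model | Additive error |
|---|---|---|
| Kaplan and Stemmer [20] | centralized | $k^{1.01}d^{0.51}+k^{1.5}$ |
| Ghazi et al. [13] | centralized | $k^{O(1)}+k\sqrt d$ |
| Chaturvedi et al. [6]; Dupré la Tour et al. [9] | centralized | $k\sqrt d$ |
| **Theorem 3.5** | **centralized** | $k^{1.01}\sqrt d$ |
| Kaplan and Stemmer [20] | local, $O(1)$ rounds | $k^2n^{0.67}d^{1/3}$ |
| Chang et al. [4] | local, 1 round | $k^{O(1)}\sqrt{nd}$ |
| Chaturvedi et al. [5] | local, 4 rounds | $k^{1.01}\sqrt{nd}$ |
| **Theorem 4.2** | **local, 1 round** | $k^{1.01}\sqrt{nd}$ |

**Table 1**: Private algorithms with constant multiplicative error. Logarithmic factors and the dependence on $\varepsilon,\delta,\beta$ are suppressed.

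### 1.1 Locally private $k$-means

In the local model nobody is trusted with the database, so each user's messages must be private on their own. Kaplan and Stemmer obtain constant multiplicative error here as well [20, Theorem 4.8], with a separate algorithm and analysis. Our centralized algorithm needs only noisy sums that are specified in advance. Its analysis therefore carries over, and it remains only to estimate these sums locally (Theorem 4.2).

### 1.2 On the existing proofs

The proof in [20] generates candidate centers by locality sensitive hashing and private averaging. It repeats this $\log\log n$ times on shrinking subsets of the data, pays for the discarded points by a charging argument, and finishes with the private local search of Gupta et al. [14].

A second approach [19, 6] reduces the dimension and runs a greedy maximum coverage algorithm at every scale. In [6] this requires sampling efficiently from the exponential mechanism on a grid of superpolynomial size, and the special composition argument of [14]. Two further private stages compute weights and return to $\mathbb R^d$. The recent dynamic algorithm of Andersson et al. [2] also builds on this approach. Ghazi et al. [13] use a private densest-ball algorithm based on lattice covers, together with the dimension reduction theorem of Makarychev et al. [21].

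The algorithms closest to ours only post-process noisy sums. Chang et al. [4] grow a tree of lattice nets, choosing its width at each level from a running lower bound on the optimum. Chaturvedi et al. [5] give a related one-round algorithm on grids. Dupré la Tour et al. [9] analyze a noisy version of the Mettu–Plaxton greedy algorithm. All three invoke [21] to work in dimension $O(\log k)$, and all pay exponentially in that dimension. This leaves a large power of $k$ in the error, so they do not recover the bound of [20]. To lower the exponent, [5] returns to locality sensitive hashing and [9] returns to the exponential mechanism.

The proof below uses no locality sensitive hashing, nets, exponential mechanism, composition theorem or dimension reduction theorem.

### 1.3 Our techniques

We map the data randomly to a torus of dimension $m$, where $m$ is a *small fraction* of $\log k$. Factors of the form $2^{O(m)}$ then cost only $O(k^{0.01})$. Such a map is far from an isometry, but we need little from it. It should not stretch the optimal clusters on average, and it should shrink the distances between the $k$ optimal centers by at most a large constant. A volume bound gives the second property.

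On the torus we grow a quadtree, splitting at each level a fixed number $K$ of cells with the largest noisy counts. By the same volume bound, at most $K$ cells of a level are near an optimal center. Splitting the heaviest cells is at least as good as splitting those, up to the noise. It follows that the leaves are tight clusters in the *original* space, so their noisy means and sizes can stand in for the database.

Several ingredients are borrowed.

- Quadtrees of bounded width were used for sparse recovery in the plane by Indyk and Price [16], and with privacy in [12].
- Decoding a tree from noisy counts and sums, and measuring the result by transport cost, follows [4].
- Treating the optimal centers and the residuals separately under a projection is due to Cohen et al. [7].
- Trading dimension for large distortion is classical [22], and was used for $k$-center in [18].
- Our confidence amplification is the metric median of Nemirovski and Yudin [23]; see also [15].

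Our contribution is the observation that so weak a projection suffices, and the direct analysis that this allows.

The simplicity has a price. For additive error $\tilde O(k^{1+a}\sqrt d)$ our multiplicative constant is $2^{O(1/a)}$, which is much worse than in the works above. We make no claim to improve the logarithmic factors that [20] suppresses, and we do not treat its additional results on coresets.

## 2 Preliminaries

Throughout, $n\ge2$, $k\le n$, $\varepsilon\in(0,1)$ and $\beta,\delta\in(0,\frac12)$. We fix a constant $a\in(0,1]$, such as $a=0.01$, and the constants in $O(\cdot)$ may depend on it. Running times count arithmetic operations and Gaussian samples. Projecting a center onto $\mathcal B$ brings it no farther from any point of $\mathcal B$, so all centers are taken in $\mathcal B$.

### 2.1 Two quoted results

**Theorem 2.1** (Gaussian mechanism; see [11, Theorem A.1]). *Let $F$ be a vector-valued function with $\|F(S)-F(S')\|\le\lambda$ whenever $S$ and $S'$ differ in one point. Adding independent $\mathcal N(0,\sigma^2)$ noise to each coordinate of $F(S)$, where $\sigma=\frac\lambda\varepsilon\sqrt{2\ln(2/\delta)}$, is $(\varepsilon,\delta)$-differentially private. So is any post-processing of the result.*

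**Theorem 2.2** ([17, 1]). *There are a constant $\kappa$ and a non-private polynomial-time algorithm that, given a database $P$ in $\mathbb R^d$, returns $k$ centers $C$ with $\operatorname{cost}_P(C)\le\kappa\operatorname{OPT}_P$.*

### 2.2 The matching distance

For databases $S=(x_1,\dots,x_n)$ and $P=(p_1,\dots,p_n)$, let

$$W(S,P)=\min_\pi\Big(\sum_i\|x_i-p_{\pi(i)}\|^2\Big)^{1/2},$$

where $\pi$ ranges over permutations. This is the Euclidean distance in $\mathbb R^{nd}$ up to reordering, so it satisfies the triangle inequality. It is computable in polynomial time as a minimum-cost perfect matching.

Since $\sqrt{\operatorname{cost}_S(C)}=\min_{Z\in C^n}W(S,Z)$, the numbers $\sqrt{\operatorname{cost}_S(C)}$ and $\sqrt{\operatorname{cost}_P(C)}$ differ by at most $W(S,P)$ for every $C$. Hence the centers that Theorem 2.2 returns on $P$ satisfy

$$\sqrt{\operatorname{cost}_S(C)}\le W(S,P)+\sqrt\kappa\left(\sqrt{\operatorname{OPT}_S}+W(S,P)\right).\tag{1}$$

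It thus suffices to find, privately, a database $P$ that is close to $S$.

### 2.3 Cells on the torus

Let $\mathbb T=\mathbb R^m/\mathbb Z^m$. For $z\in\mathbb T$, let $|z|$ be the average, over the $m$ coordinates of $z$, of the distance to the nearest integer. Then $|z-z'|$ is a metric. A ball of radius $r$ is the image of an $\ell_1$ ball of radius $mr$ in $\mathbb R^m$. As $m!\ge(m/e)^m$,

$$\operatorname{vol}(\text{ball of radius }r)\le\frac{(2mr)^m}{m!}\le(6r)^m.\tag{2}$$

Identify $\mathbb T$ with $[0,1)^m$. The *cells of level $\ell$* are the half-open dyadic cubes of side $2^{-\ell}$. A cell of side $r$ has volume $r^m$, diameter at most $r$, and $2^m$ children in the next level.

## 3 Private $k$-means – the centralized setting

Set

$$m=\left\lceil\tfrac a5\log_2(2k)\right\rceil,\qquad K=12^mk,\qquad L=\lceil\log_2n\rceil,\qquad N=2^mKL .$$

The numbers $K$, $L$ and $N$ will bound the width, depth and size of our tree. Since $\sqrt m\,24^m\le32^m\le32(2k)^a$,

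$$N\sqrt m=O(k^{1+a}\log n).\tag{3}$$

### 3.1 Projecting to very few dimensions

Let $G$ be an $m\times d$ matrix of independent $\mathcal N(0,1)$ entries. We always read $Gx$ modulo 1, as a point of $\mathbb T$.

**Notation.** For the analysis, fix an optimal set of centers for $S$. Let $u_i$ be the optimal center nearest to $x_i$, and let $e_i=|Gx_i-Gu_i|$. Put $c=18\cdot2^{20/a}$.

> **Event $E$ (over the choice of $G$):**
>
> (i) $\sum_ie_i^2\le20\operatorname{OPT}_S$.
>
> (ii) $\|u-u'\|\le c\,|Gu-Gu'|$ for all optimal centers $u,u'$.

**Claim 3.1.** $\Pr[E]\ge0.9$.

*Proof.* Before reduction modulo 1, the coordinates of $Gv$ are independent $\mathcal N(0,\|v\|^2)$ variables. By Cauchy–Schwarz, $|Gv|^2$ is at most the average of their squares, so $\mathbb E|Gv|^2\le\|v\|^2$. By Markov's inequality, (i) fails with probability at most $1/20$.

For (ii), let $v=u-u'$ and $s=\|v\|\in(0,2]$, and let $\varphi$ be the density of $\mathcal N(0,s^2)$. Modulo 1, each coordinate of $Gv$ has density

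$$\sum_{q\in\mathbb Z}\varphi(z+q)\le2\varphi(0)+1\le\frac3s .$$

Indeed, apart from the term nearest to $0$ on each side, every term is at most the integral of $\varphi$ over the adjacent unit interval in the direction of $0$. By (2),

$$\Pr\left[|Gv|<\frac sc\right]\le\left(\frac3s\right)^m\left(\frac{6s}c\right)^m=2^{-20m/a}\le(2k)^{-4}.$$

There are at most $k^2/2$ pairs of centers, so (ii) fails with probability at most $1/32$. □

### 3.2 Splitting the heaviest cells

The *table* of $S$ under $G$ lists, for every cell $Q$ of levels $1,\dots,L$, the number and the sum of the input points that are mapped to it:

$$f(Q)=(n_Q,s_Q)=\sum_{i:\,Gx_i\in Q}(1,x_i)\in\mathbb R^{d+1}.$$

The *error* of an estimate $\hat f$ of this table is $\max_Q\|\hat f(Q)-f(Q)\|$.

---

**Algorithm `Decode`**

**Input:** An estimated table $\hat f(Q)=(\hat n_Q,\hat s_Q)$.

1. Split the level-0 cell $\mathbb T$. For $\ell=1,\dots,L-1$, consider the children of the cells split at level $\ell-1$, and split the $K$ of them with the largest $\hat n_Q$ (all of them, if there are at most $K$). A *leaf* is a child of a split cell that is not split itself.
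2. For each leaf $Q$, let $y_Q$ minimize $\|\hat n_Qy-\hat s_Q\|$ over $y\in\mathcal B$.
3. Assign to the leaves integers $w_Q\ge0$ that sum to $n$ and minimize $\sum_Q|w_Q-\hat n_Q|$.
4. Output the database $P$ consisting of $w_Q$ copies of each $y_Q$.

---

The leaves partition $\mathbb T$, and the algorithm reads at most $N$ cells of the table. In Step 2, $y_Q$ is the projection of $\hat s_Q/\hat n_Q$ onto $\mathcal B$, or $0$ if $\hat n_Q=0$. Step 3 takes polynomial time by dynamic programming over partial sums.

**Notation.** Let $r_i$ be the side of the leaf that contains $Gx_i$.

**Lemma 3.2.** *If $\hat f$ has error at most $\Delta$, then $\sum_ir_i^2\le2\sum_ie_i^2+K\Delta+1$.*

*Proof.* Fix a level $1\le\ell<L$ and let $r=2^{-\ell}$. Call a cell of this level *near* if it contains a point within distance $r$ of $Gu$ for some optimal center $u$, and *far* otherwise. The near cells lie inside $k$ balls of radius $2r$, so by (2) there are at most $k(12r)^m/r^m=K$ of them. If $Gx_i$ lies in a far cell, then $e_i>r$.

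If the level has any leaves, then exactly $K$ of its cells were split. The number of near leaves is at most $K$ minus the number of near split cells, which is the number of far split cells. We can therefore pair each near leaf $Q$ with its own far split cell $Q'$. Step 1 ensures that $\hat n_Q\le\hat n_{Q'}$, so $n_Q\le n_{Q'}+2\Delta$. These partners and the far leaves are distinct far cells. Hence

$$\#\{i:r_i=r\}\le\#\{i:e_i>r\}+2K\Delta .$$

Multiply by $r^2$ and sum over the levels. For each $i$, the squares of the dyadic numbers below $e_i$ add up to at most $\frac43e_i^2$. Also, $\sum_{\ell\ge1}4^{-\ell}=\frac13$. Finally, the leaves of level $L$ contribute at most $n4^{-L}\le1$. □

**Lemma 3.3.** *If $E$ occurs and $\hat f$ has error at most $\Delta$, then the output of* `Decode` *satisfies*

$$W(S,P)^2=O(\operatorname{OPT}_S+N\Delta+1).$$

*Proof.* We turn $S$ into $P$ in three moves. By the triangle inequality for $W$, it suffices to bound the sum of squared displacements in each move. Write $i\in Q$ when $Gx_i\in Q$, and let $\mu_Q=s_Q/n_Q$ for every nonempty leaf $Q$.

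*Move each point to the mean $\mu_Q$ of its leaf.* Let $t_i=\|x_i-u_i\|+c(e_i+r_i)$. By (i) and Lemma 3.2, $\sum_it_i^2=O(\operatorname{OPT}_S+K\Delta+1)$. If $i,i'\in Q$, then $|Gu_i-Gu_{i'}|\le e_i+r_i+e_{i'}$. So by (ii),

$$\|x_i-x_{i'}\|\le\|x_i-u_i\|+c\,|Gu_i-Gu_{i'}|+\|u_{i'}-x_{i'}\|\le t_i+t_{i'} .$$

Take $i'\in Q$ with the smallest $t_{i'}$. Since the mean minimizes the sum of squared distances,

$$\sum_{i\in Q}\|x_i-\mu_Q\|^2\le\sum_{i\in Q}\|x_i-x_{i'}\|^2\le4\sum_{i\in Q}t_i^2 .$$

This move therefore costs $O(\operatorname{OPT}_S+K\Delta+1)$.

*Move the points at each $\mu_Q$ to $y_Q$.* For $y\in\mathcal B$, the quantities $\|\hat n_Qy-\hat s_Q\|$ and $\|n_Qy-s_Q\|=n_Q\|y-\mu_Q\|$ differ by at most $2\Delta$. The first is minimized at $y_Q$ and the second vanishes at $\mu_Q$, so $n_Q\|y_Q-\mu_Q\|\le4\Delta$. As $\|y_Q-\mu_Q\|\le2$, this move costs at most $8\Delta$ per leaf, and at most $8N\Delta$ in all.

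*Change the multiplicities from $n_Q$ to $w_Q$.* The true counts are feasible in Step 3, so $\sum_Q|w_Q-n_Q|\le2\sum_Q|n_Q-\hat n_Q|\le2N\Delta$. Thus at most $N\Delta$ points must move, each by at most $2$. This costs at most $4N\Delta$. □

### 3.3 Boosting the confidence and adding the noise

---

**Algorithm `Torus-k-Means`**

**Input:** A database $S\in\mathcal B^n$ and parameters $\varepsilon,\delta,\beta$.

1. Draw $R=\lceil25\ln(2/\beta)\rceil$ independent copies $G_1,\dots,G_R$ of $G$. Let $f_j$ be the table of $S$ under $G_j$.
2. Define $\hat f_j$ by adding independent $\mathcal N(0,\sigma^2)$ noise to each real entry of $f_j$, where $\sigma=\frac4\varepsilon\sqrt{RL\ln(2/\delta)}$.
3. Let $P_j$ be the output of `Decode` on $\hat f_j$. Let $\rho_j$ be the least number such that more than half of $P_1,\dots,P_R$ are within $W$-distance $\rho_j$ of $P_j$.
4. Choose $j^*$ with the smallest $\rho_{j^*}$. Run the algorithm of Theorem 2.2 on $P_{j^*}$ and output its centers $C$.

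---

The next lemma does not depend on how the estimates in Step 2 are produced.

**Lemma 3.4.** *With probability at least $1-\beta/2$ over $G_1,\dots,G_R$, the following holds. Whenever the average error of $\hat f_1,\dots,\hat f_R$ is at most $\Delta$, the output satisfies $\operatorname{cost}_S(C)=O(\operatorname{OPT}_S+N\Delta+1)$.*

*Proof.* By Claim 3.1 and Hoeffding's inequality, $E$ fails for fewer than $R/4$ of the matrices, except with probability $e^{-2(0.15)^2R}\le\beta/2$. At most $R/4$ of the estimates have error above $4\Delta$. So by Lemma 3.3, more than half of the $P_j$ satisfy $W(S,P_j)\le\rho$, where $\rho^2=O(\operatorname{OPT}_S+N\Delta+1)$. Call these *good*.

Every good $P_j$ has $\rho_j\le2\rho$, so $\rho_{j^*}\le2\rho$. Two majorities intersect, so some good database is within $2\rho$ of $P_{j^*}$. Hence $W(S,P_{j^*})\le3\rho$, and (1) completes the proof. □

**Notation.** A table has at most $M=(d+1)2^{mL+1}$ real entries. Note that $\ln M=O(m\log(nd))$.

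**Theorem 3.5.** *Algorithm* `Torus-k-Means` *is $(\varepsilon,\delta)$-differentially private and can be run in time $\operatorname{poly}(n,d,\log\frac1\beta)$. With probability at least $1-\beta$ it returns a $(\gamma,\eta)$-approximation with $\gamma=O(1)$ and*

$$\eta=O\left(\frac{k^{1+a}\sqrt d}{\varepsilon}\,\log^{1.5}n\,\sqrt{\log\frac{nd}\beta\,\log\frac1\beta\,\log\frac1\delta}\right).$$

*Proof.* *Privacy.* Fix the matrices, which are independent of the data, and view $(f_1,\dots,f_R)$ as one vector. A point $x_i$ adds $(1,x_i)$ to exactly $RL$ cells, a contribution of norm at most $\sqrt{2RL}$. So Step 2 is the Gaussian mechanism with $\lambda=2\sqrt{2RL}$, and the rest is post-processing.

*Running time.* The algorithm reads at most $RN$ cells. We compute the value of a cell and draw its noise when it is first read. This does not change the distribution of the output.

*Utility.* By the Gaussian tail bound and a union bound, with probability at least $1-\beta/2$ every noise entry has absolute value at most $\sigma\sqrt{2\ln(4RM/\beta)}$. Every estimate then has error at most

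$$\Delta=\sigma\sqrt{2(d+1)\ln(4RM/\beta)}=O\left(\sigma\sqrt{dm\log(nd/\beta)}\right).$$

Now apply Lemma 3.4 and (3). □

With $a=0.01$, this proves [20, Theorem 3.10] together with the centralized bound in [20, Table 1].

## 4 Private $k$-means – the distributed setting

### 4.1 Additional preliminaries

In a *one-round* protocol the server publishes some randomness, and each user $i$ replies with a message computed from it and from $x_i$. The protocol satisfies *$\varepsilon$-local differential privacy* ($\varepsilon$-LDP) if, for every value of the published randomness, changing $x_i$ changes the probability of each message by a factor of at most $e^\varepsilon$.

**Theorem 4.1** (Hoeffding's inequality for subgaussian variables; see [24, Section 2.6]). *Let $X_1,\dots,X_n$ be independent, with $\Pr[|X_i|>t]\le2e^{-t^2/(2A^2)}$ for all $t>0$. For every $\tau\ge1$, with probability at least $1-e^{-\tau}$ we have $\sum_i(X_i-\mathbb EX_i)\le O(A\sqrt{n\tau})$.*

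### 4.2 A one-round protocol for $k$-means

As in [4], we combine random signs [3] with a vector randomizer in the style of Duchi et al. [8]. Name each cell by the string in $\{0,1\}^{mL}$ that lists the first $L$ binary digits of each coordinate of its lowest corner. Distinct cells of the same level have distinct names.

---

**Algorithm `Local-Torus-k-Means`**

Run `Torus-k-Means` with Step 2 replaced by the following.

(a) The server publishes the matrices. For every user $i$ it also publishes uniformly random $j_i\in[R]$, $\ell_i\in[L]$ and $\theta_i\in\{0,1\}^{mL}$, and a vector $g_i\sim\mathcal N(0,I_{d+1})$, all independent. Let $h_i(Q)=(-1)^{\langle\theta_i,\,\text{name of }Q\rangle}$.

(b) User $i$ finds the cell $Q_i$ of level $\ell_i$ that contains $G_{j_i}x_i$, and sets $v_i=h_i(Q_i)\,(1,x_i)$. She sends a random bit $b_i\in\{\pm1\}$ with mean $\frac\varepsilon4\|v_i\|\operatorname{sign}\langle g_i,v_i\rangle$.

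(c) Let $A=\sqrt{8\pi}\,RL/\varepsilon$. For a cell $Q$ of level $\ell$, the server defines

$$\hat f_j(Q)=A\sum_{i:\,(j_i,\ell_i)=(j,\ell)}h_i(Q)\,b_i\,g_i .$$

---

**Theorem 4.2.** *Algorithm* `Local-Torus-k-Means` *is a one-round $\varepsilon$-LDP protocol that can be run in time $\operatorname{poly}(n,d,\log\frac1\beta)$. With probability at least $1-\beta$ it returns a $(\gamma,\eta)$-approximation with $\gamma=O(1)$ and*

$$\eta=O\left(\frac{k^{1+a}\sqrt{nd}}{\varepsilon}\,\log^2n\,\sqrt{\log(nd)\,\log\frac1\beta}\right).$$

*Proof.* Since $\|v_i\|\le\sqrt2$, each value of $b_i$ has probability between $\frac12(1-0.36\varepsilon)$ and $\frac12(1+0.36\varepsilon)$. The ratio of these bounds is at most $e^\varepsilon$, which gives privacy. As before, the server evaluates only the cells that are read.

For utility, fix the matrices. We have $\mathbb E[g\operatorname{sign}\langle g,v\rangle]=\sqrt{2/\pi}\,v/\|v\|$ for a standard Gaussian vector $g$ and any $v\ne0$. Therefore

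$$\mathbb E[A\,b_ig_i\mid j_i,\ell_i,\theta_i]=RL\cdot h_i(Q_i)\,(1,x_i).$$

A user is assigned a given pair $(j,\ell)$ with probability $1/(RL)$. For cells $Q,Q'$ of the same level, $\mathbb E[h_i(Q)h_i(Q')]$ is $1$ if $Q=Q'$ and $0$ otherwise. Hence $\mathbb E\hat f_j=f_j$.

Now choose one real entry and one sign for each of the $R$ tables. There are at most $(2M)^R$ such choices. For a fixed choice, the signed sum of the chosen estimates is a sum of $n$ independent terms, one per user. User $i$ contributes only to table $j_i$, so her term is either $0$ or $\pm A$ times a coordinate of $g_i$ whose index is determined by $j_i$. Thus Theorem 4.1 applies.

Take $\tau=R\ln(2M)+\ln(2/\beta)$ and a union bound. With probability at least $1-\beta/2$, every such signed sum exceeds its mean by at most $O(A\sqrt{nR\ln M})$. Apply this to the entry of largest absolute deviation in each table, taken with the sign of that deviation. The average error of the estimates is then at most

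$$\Delta=\frac{\sqrt{d+1}}R\cdot O\left(A\sqrt{nR\ln M}\right)=O\left(\frac L\varepsilon\sqrt{ndRm\log(nd)}\right).$$

Lemma 3.4 and (3) complete the proof. □

**Remark 4.3.** The additive error in [20, Theorem 4.8] is $O\big(\varepsilon^{-1}k^2n^{2/3+a'}d^{1/3}\log(nd)\log^{1/3}(k/\beta)\big)$, for an arbitrarily small constant $a'>0$. Theorem 4.2 implies this bound. Centers in $\mathcal B$ never cost more than $4n$, so our additive error is at most

$$\min\{\eta,4n\}\le\eta^{2/3}(4n)^{1/3}=O\left(\varepsilon^{-2/3}k^{4/3}n^{2/3}d^{1/3}\log^{4/3}n\;\log^{1/3}(nd)\,\log^{1/3}\tfrac1\beta\right),$$

and $\log^{4/3}n=O(n^{a'})$.
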